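\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\id}{\mathrm{id}}
\newcommand{\e}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sU}{\mathscr U}
\newcommand{\bG}{\mathbf G}

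\title{Certified Learning of Periodic Incremental ISS Controllers for Generic
Odd-Degree Polynomial Dynamics with Bounded External Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental input-to-state stability ($\delta$-ISS) bounds the distance between any two trajectories by the mismatch of their initial states and inputs. Available data-driven designs obtain it globally by cancelling the nonlinearities or by assuming bounds on their slopes. We show that polynomial systems of odd degree $d\ge3$ with a constant input matrix generically need neither, provided that the external input ranges over a prescribed compact convex set and the controller may be periodic in time. Suppose that noisy data have full rank and that every model consistent with them satisfies the Jurdjevic--Kupka rank condition. Then one smooth periodic controller with a single scalar state makes all these models globally exponentially $\delta$-ISS, at any prescribed rate. The rank condition fails only on a proper algebraic set of models, even with one input, and it is checked on the data by a lossless sum-of-squares test. The noise need not be small. For every degree $d\ge2$, the same conclusion holds for plants that satisfy a saturation condition, if the noise is small enough. The controllers use high gains and high frequencies. Their steady state is periodic, and it can be placed at the origin under an additional linear matrix inequality. Examples show that none of odd degree, bounded external inputs and time dependence can simply be dropped.
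\end{abstract}

\section{Introduction}\label{sec:intro}
Polynomial differential equations describe rigid bodies, chemical reactions, circuits and truncated models of continuous media. In such applications there are usually fewer actuators than states, and the coefficients are known only through measurements. A useful design method has to cope with both facts.

Incremental input-to-state stability ($\delta$-ISS)~\cite{angeli} asks that any two trajectories approach each other, up to a term that depends on the difference of their inputs. For polynomial dynamics this is far more than stability of an equilibrium. In its exponential form, it requires the flow to have one Lipschitz constant on the whole state space, although the Jacobian is unbounded and the open loop may escape in finite time.

Zaker, Angeli and Lavaei~\cite{zal} posed the problem of learning a $\delta$-ISS controller, with a certificate, for an unknown system $\dot x=AF(x)+Bu$ in which $F$ is a vector of monomials. Their solution uses noise-free data, and its conditions make the closed loop exactly linear. Every nonlinear term must therefore lie in the range of $B$. With fewer inputs than states, such plants form a set of measure zero. This leaves open whether $\delta$-ISS can be learned for a \emph{typical} underactuated polynomial plant, and how much noise can be tolerated.

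\textbf{Related Literature.} Contraction metrics~\cite{ls} are the usual certificates of exponential incremental stability, and control contraction metrics~\cite{ms} turn them into tracking controllers for known models. Hu, De~Persis and Tesi~\cite{hu} enforce contraction from noisy data in a constant metric, on sets where the Jacobian of the nonlinearity obeys a given bound or monotonicity condition. Mao, Dong and Chen~\cite{mao} give regional designs for known polynomial systems whose coefficient tensors are exactly or nearly orthogonally decomposable. Sangeerth, Ghosh and Jagtap~\cite{sgj} learn $\delta$-ISS controllers on compact sets when the input matrix is known and has full row rank. Non-incremental stabilization of polynomial systems from noisy data is treated in~\cite{guo}. These works give sufficient conditions, but do not show that global $\delta$-ISS is attainable for typical underactuated plants.

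Our construction draws on several older ideas. Jurdjevic and Kupka~\cite{jk} gave a rank condition on the leading form under which a polynomial system of odd degree is controllable. The mechanism is that a large, short excursion in an available direction lets the leading form produce a new direction; see~\cite{as,ghm} for its extension to even degree and to partial differential equations. These are open-loop results for known models. Time-varying feedback is known to turn controllability into stabilizability~\cite{coron}, and dither is known to induce incremental stability in particular systems~\cite{zs,lbs}. Oscillatory feedback can also cope with unknown control directions~\cite{sk,ap}. For linear plants, Miller~\cite{miller} controls a compact family with one periodic controller by approximating a parameter-dependent gain with a polynomial, and we use the same device. Our averaging step uses an integral correction of the kind found in~\cite{mm}.

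\textbf{Core Contributions.} Fix a compact convex set $\sU$ of external input values and a rate $\lambda>0$.
\begin{enumerate}
\item For odd $d\ge3$, \emph{every compact family} of models that satisfy the Jurdjevic--Kupka condition is made globally exponentially $\delta$-ISS on $\sU$, with rate $\lambda$, by one smooth periodic controller with one scalar state (Theorem~\ref{thm:family}). The estimate is in the Euclidean norm. The condition holds outside a proper algebraic set, for any numbers of states and inputs.
\item Hence, for odd $d\ge3$, full-rank noisy data determine such a controller whenever the consistent models avoid this algebraic set. This is equivalent to the feasibility of a sum-of-squares (SOS) program, and it follows from an explicit signal-to-noise bound (Theorem~\ref{thm:data}).
\item For any $d\ge2$, the conclusion holds on a neighborhood of each saturating model. This covers the spacecraft of~\cite{zal} after the loss of its first actuator.
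\end{enumerate}
The main new step is Proposition~\ref{prop:elim}. It implements the excursions of~\cite{jk} by a feedback that does not depend on the model, at all scales of the state at once, while preserving a global contraction metric. The results concern what can be achieved. The gains and frequencies are very large, and we do not claim that the controllers are practical as they stand.

\textbf{Organization.} Section~\ref{sec:problem} fixes the notation, the certificate and the problem. Section~\ref{sec:framework} contains the construction and the main theorems. Section~\ref{sec:cases} gives two applications and three examples that delimit the results. Section~\ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $|\cdot|_\infty$ for the essential supremum of a signal, and $\Id$ for an identity matrix. The extended state is $X=(x,\xi)\in\R^n\times\R$, and $\e=(0,\dots,0,1)$. A vector $v\in\R^n$ is identified with $(v,0)$, and $\partial_v$ is the derivative along it. The derivative in $X$ is $D$. For positive quantities, $f\asymp g$ means that $f/g$ is bounded above and away from zero. Given an integer $d\ge2$, put
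\[
\rho(X)=(1+|X|^2)^{1/2},\qquad [W]=\rho^{-d}|W|+\rho^{1-d}\|DW\|
\]
for a vector field $W(t,X)$. Thus $[W]$ is a function of $(t,X)$. The class $\cS^l$ consists of the smooth maps $g(t,X)$ that are $1$-periodic in $t$ and satisfy
\[
\|\partial_t^iD^jg\|\le C_{ij}\,\rho^{\,l+i(d-1)-j}\qquad\text{for all }i,j\ge0 .
\]
Orders add under products, and $D$ lowers the order by one. By the chain rule, $\cS^l$ is preserved by composition with any $\Phi\in\cS^1$ for which $\rho\circ\Phi\asymp\rho$.

For a symmetric matrix function $M$, let $\ell_WM=\sum_iW_i\,\partial_{X_i}M+M\,DW+DW^\top M$. This is linear in each of $W$ and $M$, and
\begin{equation}\label{eq:ell}
\|\ell_WM\|\le C\,(\|M\|+\rho\|DM\|)\,\rho^{d-1}[W].
\end{equation}
For diffeomorphisms $\Phi(t,\cdot)$, let
\[
\Phi^\sharp W=(D\Phi)^{-1}\,W\circ\Phi,\qquad \Phi^*W=\Phi^\sharp W-(D\Phi)^{-1}\partial_t\Phi .
\]
Then $\Phi$ maps the solutions of $\Phi^*W$ to those of $W$.

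\begin{definition}\label{def:plant}
Let $F(x)\in\R^N$ list all monomials in $x\in\R^n$ of degrees $1$ to $d$. A \emph{model} is a pair $p=(A,B)\in\R^{n\times N}\times\R^{n\times m}$, $m\ge1$, with dynamics
\begin{equation}\label{eq:plant}
\dot x=AF(x)+Bu .
\end{equation}
Its \emph{leading form} $H(x)$ is the part of $AF(x)$ of degree $d$, and $A_1x$ is the linear part. We set $\|p\|=\|[A\ \ B]\|$.
\end{definition}

The true model $p^\star$ is unknown, and $d$ is known. We use controllers of the form
\begin{equation}\label{eq:ctrl}
u=k(t,X)+\hat u,\qquad \dot\xi=k_0(t,X),\qquad k,k_0\in\cS^d .
\end{equation}
They are smooth and periodic, have one state, and grow at most like $|X|^d$. The external input $\hat u$ is measurable with values in a given \emph{compact} convex set $\sU\subset\R^m$ that contains $0$.

\begin{definition}\label{def:diss}
The loop \eqref{eq:plant}--\eqref{eq:ctrl} is \emph{exponentially $\delta$-ISS on $\sU$ with rate $\lambda>0$} if it is forward complete and there is $C$ such that
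\begin{equation}\label{eq:diss}
|X(t)-\tilde X(t)|\le Ce^{-\lambda(t-t_0)}|X(t_0)-\tilde X(t_0)|+C\,|\hat u-\tilde u|_\infty
\end{equation}
for all $t\ge t_0$, all initial states in $\R^{n+1}$, and all $\sU$-valued external inputs $\hat u,\tilde u$.
\end{definition}

If both copies of the controller start from the same state, then \eqref{eq:diss} gives the $\delta$-ISS inequality of~\cite{angeli,zal} for $x$, with a linear gain. We certify it by the following version of the standard contraction argument~\cite{ls}.

\begin{theorem}\label{thm:cert}
Suppose that a symmetric $M\in\cS^0$ and a number $\mu>0$ satisfy
\begin{equation}\label{eq:cert}
M\succeq\mu\Id,\qquad \partial_tM+\ell_WM+2\lambda M\preceq-\mu\rho^{d-1}\Id
\end{equation}
for every closed-loop field $W=(AF+Bk+B\hat u,\ k_0)$ with constant $\hat u\in\sU$. Then the loop is exponentially $\delta$-ISS on $\sU$ with rate $\lambda$. Moreover, the squared Riemannian distance $\mathbf V(t,X,\tilde X)$ of $M(t,\cdot)$ is a $\delta$-ISS Lyapunov function, in the sense that $\mu|X-\tilde X|^2\le\mathbf V\le C|X-\tilde X|^2$ and, along pairs of solutions,
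\begin{equation}\label{eq:lyap}
\mathbf V(t)\le e^{-2\lambda(t-t_0)}\mathbf V(t_0)+C\int_{t_0}^te^{-2\lambda(t-t')}|\hat u(t')-\tilde u(t')|^2\,dt' .
\end{equation}
The constants depend only on $\mu$, $\lambda$, $\|B\|$ and $\sup\|M\|$.
\end{theorem}

\begin{proof}
Along a solution, let $\dot\delta=DW\delta+Bz$. By \eqref{eq:cert} and Young's inequality,
\begin{equation}\label{eq:var}
\tfrac{d}{dt}\,\delta^\top M\delta\le-2\lambda\,\delta^\top M\delta+C|z|^2 .
\end{equation}
There is $\tau>0$, independent of $t_0$ and of the input, such that the solution from $X(t_0)=0$ stays in the unit ball on $[t_0,t_0+\tau]$. Let $X_s$ be the solution from $sX^0$, $s\in[0,1]$. Let $s^*$ be the supremum of those $s$ for which all $X_{s'}$, $s'\le s$, exist on this interval. By \eqref{eq:var} with $z=0$ and $\delta=\partial_sX_s$, we have $|X_s|\le1+C|X^0|$ for $s<s^*$. By continuous dependence $X_{s^*}$ obeys the same bound, so it exists on the interval, and so do its neighbors. Hence $s^*=1$, and iteration gives forward completeness.

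The function $\mathbf V$ is the infimum of $\int_0^1\partial_sX_s^\top M\,\partial_sX_s\,ds$ over $C^1$ paths from $\tilde X$ to $X$, which gives its two bounds. Let such a path evolve from time $t_0$ under the inputs $(1-s)\tilde u+s\hat u\in\sU$. Apply \eqref{eq:var} with $z=\hat u-\tilde u$, integrate in $t$ and $s$, and take the infimum over paths. This proves \eqref{eq:lyap}, and \eqref{eq:diss} follows.
\end{proof}

\begin{problem}\label{prob}
Given $d$, $\sU$, $\lambda$ and noisy samples from $p^\star$, find one controller \eqref{eq:ctrl} such that every model consistent with the samples has a certificate \eqref{eq:cert}, with bounds that are uniform over these models.
\end{problem}

\section{Data-Driven Framework}\label{sec:framework}
We take $T$ samples from one or several trajectories. As in~\cite{zal}, the columns of $\mathbf U_{0,T}$, $\mathbf J_{0,T}$ and $\mathbf X_{1,T}$ are the sampled values of $u$, $F(x)$ and $\dot x$. The last of these is noisy:
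\[
\mathbf X_{1,T}=A^\star\mathbf J_{0,T}+B^\star\mathbf U_{0,T}+\Delta,\qquad \Delta\Delta^\top\preceq\Lambda\Lambda^\top ,
\]
with $\Lambda$ known~\cite{guo}. The set of consistent models~\cite{vw} is $\cC=\{p:\mathcal Q(p)\succeq0\}$, where
\[
\mathcal Q(p)=\Lambda\Lambda^\top-(\mathbf X_{1,T}-A\mathbf J_{0,T}-B\mathbf U_{0,T})(\mathbf X_{1,T}-A\mathbf J_{0,T}-B\mathbf U_{0,T})^\top .
\]
The data have \emph{full rank} if $[\mathbf J_{0,T}^\top\ \ \mathbf U_{0,T}^\top]^\top$ has full row rank. Let $\underline\sigma>0$ then be its least singular value. In this case $\cC$ is compact, and subtracting two residuals gives
\begin{equation}\label{eq:diam}
\|p-p^\star\|\le2\|\Lambda\|/\underline\sigma\qquad\text{for all }p\in\cC .
\end{equation}

Our condition on the models is the following one from controllability theory~\cite{jk,as}.

\begin{definition}\label{def:sat}
Let $\cV_0=\operatorname{im}B$ and $\cV_{i+1}=\mathcal N_i\cap(-\mathcal N_i)$, where $\mathcal N_i$ is the convex cone of all finite sums $v'+H(b_1)+\dots+H(b_r)$ with $v',b_1,\dots,b_r\in\cV_i$. The model is \emph{saturating} if $\cV_{n-1}=\R^n$.
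\end{definition}

For odd $d$ this is a rank condition. Put $G_0=B$. Form $G_{i+1}$ by appending to $G_i$ all columns $H(g_1+\dots+g_r)$, where $1\le r\le d$ and the $g_l$ are columns of $G_i$, with repetitions allowed. The entries of $\bG(p)=G_{n-1}$ are polynomials in $p$.

\begin{lemma}\label{lem:generic}
For odd $d$, a model is saturating if and only if it lies outside $\mathcal Z=\{p:\det(\bG\bG^\top)=0\}$. This is a proper algebraic set, so it is closed, nowhere dense and of measure zero.
\end{lemma}

\begin{proof}
Since $H$ is odd, $\cV_{i+1}=\cV_i+\operatorname{span}H(\cV_i)$. By polarization, the symmetric $d$-linear map of $H$, evaluated at $(g_1,\dots,g_d)$, is a linear combination of the values of $H$ at sums of at most $d$ of the $g_l$. Hence $\cV_i=\operatorname{im}G_i$ by induction. The model $\dot x_1=u_1$, $\dot x_{i+1}=x_i^d$ is saturating, so the determinant is a nonzero polynomial.
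\end{proof}

We first design a controller for a plant with additional, fictitious actuators, and then remove these one at a time. Fix a compact set $\cP$ of models. From now on all bounds, including those that define $\cS^l$, are uniform in $p\in\cP$. Write $AF+B\hat u=H+w$. For $\hat u\in\sU$, the field $w$ has no $\xi$-component and satisfies
\begin{equation}\label{eq:w}
|w|\le C\rho^{d-1},\qquad\|Dw\|\le C\rho^{d-2}.
\end{equation}

\begin{definition}\label{def:virtual}
A \emph{direction} is a continuous map $v:\cP\to\R^n$. Let $G=[v_1\ \cdots\ v_r]$ be a list of directions that starts with the columns of $B$. Its span consists of the linear combinations with real coefficients independent of $p$.
\begin{itemize}
\item A \emph{$G$-controller} is a field $Y=\sum_{i=1}^rk_iv_i+k_0\e$ whose scalar coefficients $k_0,\dots,k_r\in\cS^d$ do not depend on $p$.
\item It is \emph{certified} if there are $\mu>0$ and, for each $p$, a metric $M\in\cS^0$ such that \eqref{eq:cert} holds for $W=H+w+Y$ and all $\hat u\in\sU$.
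\item A \emph{pulse direction} is a direction $H(b)+\kappa(b)v'$, where $b,v'\in\operatorname{span}G$ and $\kappa$ is a scalar homogeneous polynomial of degree $d$, possibly zero, that does not depend on $p$.
\item A direction $v$ is \emph{generated} by $G$ if both $v$ and $-v$ are finite sums of pulse directions.
\end{itemize}
\end{definition}

A $B$-controller is exactly a controller \eqref{eq:ctrl}. The metric may depend on $p$, but the controller may not.

To imitate an actuator along $H(b)$, we move $x$ by $Rh(\xi)b$ with $R$ large, wait for a time of order $R^{-d}$, and move it back. The net effect is close to that of the field $h(\xi)^dH(b)$. The amplitude is stored in $\xi$, which lets the controller reverse the motion without knowing $b$. The next lemma shows that amplitudes stored in one scalar suffice to produce an arbitrary coefficient function.

We work either on a ball or on an annulus. Accordingly, $\cA(r,r')$ denotes $\{|X|\le r'\}$ in the \emph{central case} and $\{r\le|X|\le r'\}$ in the \emph{annular case}. Fix smooth functions $h_0,h_1\ge0$ of $\xi$, supported in $\frac12\le|\xi|\le6$, such that $h_0^d=1$ and $h_1^d=|\xi|$ for $1\le|\xi|\le5$. Below, $C$ never depends on the design parameters $\varepsilon,R,\omega$ or on the scale index $j$, while $C_{\varepsilon,R}$ may depend on $\varepsilon$ and $R$.

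\begin{lemma}\label{lem:address}
Let $\gamma(t,X)$ be a smooth scalar function supported in $\cA(\frac12,2)$, with bounded derivatives of all orders. For all small $\varepsilon>0$ there are eight triples $(\varsigma,h,\psi)$, with $\varsigma=\pm1$ and $h\in\{h_0,h_1\}$, that have the following properties.
\begin{enumerate}
\item[(a)] $\psi_a(t,\cdot)$, $a\in[0,1]$, is a smooth family of diffeomorphisms with $\psi_0=\id$. They change only $\xi$ and equal the identity off $\cA(\frac18,9)$. All derivatives of $\psi_a^{\pm1}-\id$ in $(a,t,X)$ are bounded independently of $\varepsilon$.
\item[(b)] For each $v\in\R^n$, the field $\varepsilon^{-1}\sum\varsigma\,\psi_1^\sharp(h^dv)-\gamma v$, with the sum over the triples, is supported in $\cA(\frac12,2)$ and has $C^1$ norm in $X$ at most $C\varepsilon|v|$.
\end{enumerate}
The constants and the range of $\varepsilon$ depend only on the bounds for $\gamma$. The pairs $(\varsigma,h)$ do not depend on $\gamma$.
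\end{lemma}

\begin{proof}
With a fixed partition of unity in $\xi$, write $\gamma=\gamma^++\gamma^-$, where $\gamma^\sigma$ is supported in $\mathcal B^\sigma=\cA(\frac12,2)\cap\{\sigma\xi\ge-\frac14\}$. We build four triples for each sign $\sigma$.

Let $\beta$ be a cutoff equal to $1$ on $\cA(\frac14,8)$ and supported in $\cA(\frac18,9)$. Let $\Xi_a$ be the flow of $\beta\e$ at time $2\sigma a$. For $X\in\mathcal B^\sigma$, the segment from $X$ to $X+2\sigma\e$ lies in $\cA(\frac25,4)$. Indeed, in the annular case either $\sigma\xi\ge0$ or $|x|\ge\sqrt3/4$. Hence $\Xi_1(X)=X+2\sigma\e$ near $\mathcal B^\sigma$.

The function $g(t,X)=\gamma^\sigma(t,X-2\sigma\e)$ is supported where $\frac74\le\sigma\xi$ and $|X|\le4$. For small $\varepsilon$, the maps
\[
\pi_a=\id+a\varepsilon g\,\e,\qquad \tilde\pi_a=\id+a\varepsilon\xi g\,\e
\]
are diffeomorphisms. Consider
\begin{equation}\label{eq:four}
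\sigma\big(\pi_1^\sharp(h_1^dv)-h_1^dv\big)-\big(\tilde\pi_1^\sharp(h_0^dv)-h_0^dv\big).
\end{equation}
This field vanishes off the support of $g$. Near that support, $\sigma h_1^d=\xi$ and $h_0^d=1$. Since $(D(\id+f\e))^{-1}v=v-\frac{\partial_vf}{1+\partial_\xi f}\e$, the field \eqref{eq:four} equals
\[
\varepsilon gv+\varepsilon\,\partial_vg\Big(\frac{\xi}{1+\varepsilon\partial_\xi(\xi g)}-\frac{\xi+\varepsilon g}{1+\varepsilon\partial_\xi g}\Big)\e ,
\]
which is $\varepsilon gv+O(\varepsilon^2|v|)$ in $C^1$. Applying $\Xi_1^\sharp$ translates it back to $\mathcal B^\sigma$. Since $(\pi\circ\Xi)^\sharp=\Xi^\sharp\pi^\sharp$, the triples
\[
(\sigma,h_1,\pi_a\circ\Xi_a),\quad(-\sigma,h_1,\Xi_a),\quad(-1,h_0,\tilde\pi_a\circ\Xi_a),\quad(1,h_0,\Xi_a)
\]
have the stated properties.
\end{proof}

We now define a single \emph{pulse}. Fix $a,\varphi\in C_c^\infty((0,1))$ with $0\le a\le1$, $\varphi\ge0$, $\int\varphi^d=1$, and $a=1$ near the support of $\varphi$. Take $(h,\psi)$ from Lemma~\ref{lem:address} and a pulse direction $\bar v=H(b)+\kappa(b)v'$. Let $L\ge6$ be an upper bound for $\varphi h|b|$. Let $\chi$ be a cutoff on $\R^n$ equal to $1$ for $|y|\le2L$ and to $0$ for $|y|\ge3L$, and let $\Gamma_\tau$ be the flow of $\chi(y)b$. For $R\ge1$ and $s\in[0,1]$, set
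\[
\Pi_s(x,\xi)=\big(R\,\Gamma_{\varphi(s)h(\xi)}(x/R),\ \xi\big),\qquad \Phi_s=\Pi_s\circ\psi_{a(s)} .
\]
These diffeomorphisms equal the identity off $\cA(\frac18,4LR)$, and also for $s$ near $0$ and $1$. Since $a'=0$ near the support of $\varphi$,
\begin{equation}\label{eq:gen}
(\partial_s\Phi_s)\circ\Phi_s^{-1}=R\varphi'(s)h(\xi)\chi(x/R)\,b+a'(s)\,\big((\partial_a\psi_a)\circ\psi_a^{-1}\big)\big|_{a=a(s)} .
\end{equation}
The last term is a multiple of $\e$. So, although $\Phi_s$ depends on $p$, its generator is a combination of $b$ and $\e$ with coefficients that do not.

During a pulse we replace the existing controller $Y$ by the feedback $\kappa(x)v'$. Let $0\le\zeta\le1$ be a cutoff equal to $1$ on $\cA(\frac18,4LR)$ and supported in $\cA(\frac1{16},8LR)$, with $\|D\zeta\|\le C/\rho$. Put
\[
\Upsilon_s=a(s)\,\zeta\,\big(\kappa(x)v'-Y\big),\qquad \cE_s=\Phi_s^*(H+w+Y+\Upsilon_s)-(H+w+Y),
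\]
where $s$ is held fixed in the time derivative in $\Phi_s^*$.

\begin{lemma}\label{lem:pulse}
Suppose that $[Y]\le C$ on $\cA(\frac1{32},\infty)$, and that $w$ has no $\xi$-component and satisfies \eqref{eq:w}. Let $U=\zeta\,\psi_1^\sharp(h^d\bar v)$. Then $\cE_s$ and $U$ are supported in $\cA(\frac1{16},8LR)$, and
\begin{equation}\label{eq:pulse}
\big[\cE_s-R^d\varphi(s)^d\,U\big]\le CR^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
The supports are clear, so we work on $\cA(\frac1{32},\infty)$, which $\Pi_s$ and $\psi_a$ map onto itself. There $W=H+w+Y+\Upsilon_s$ satisfies $[W]\le C$. We claim that
\begin{equation}\label{eq:push}
\big[\Pi_s^\sharp W-R^d\varphi^dh^d\bar v\big]\le CR^{d-1}.
\end{equation}
This is trivial if $\varphi(s)=0$. Assume $\varphi(s)\ne0$, so that $a(s)=1$, and let $\mathcal T=\{|x|\le3LR,\ \frac12\le|\xi|\le6\}$.

Near a point outside $\mathcal T$ we have $\Pi_s=\id$, and either $h=0$ or $\rho\ge R$. In the second case $[R^d\varphi^dh^d\bar v]\le CR^d\rho^{1-d}\le CR$. Since $d\ge2$, \eqref{eq:push} holds there.

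The set $\mathcal T$ is invariant under $\Pi_s$, and $\zeta=1$ near it. So $W=\tilde H+w$ near $\mathcal T$, where $\tilde H=H+\kappa v'$ is homogeneous of degree $d$. This field has no $\xi$-component. With $y=x/R$ and $\tau=\varphi(s)h(\xi)$, we obtain
\[
\Pi_s^\sharp W=R^d\,\Theta(y,\tau)+(D_y\Gamma_\tau(y))^{-1}\,w\circ\Pi_s,\qquad\Theta(y,\tau)=(D_y\Gamma_\tau(y))^{-1}\tilde H(\Gamma_\tau(y)).
\]
Here $(y,\tau)$ ranges over a compact set that does not depend on $R$. For $|y|\le L$ we have $\Gamma_\tau(y)=y+\tau b$, so $\Theta(0,\tau)=\tau^d\bar v$. By the mean value theorem, $R^d(\Theta(y,\tau)-\Theta(0,\tau))$ and its $\xi$-derivative are bounded by $CR^{d-1}|x|$, and its $x$-derivative is bounded by $CR^{d-1}$. On $\mathcal T$ we also have $\rho\le CR$ and $\|D\Pi_s\|\le CR$. By \eqref{eq:w}, the term with $w$ and its first derivatives are thus bounded by $CR^{d-1}$. As $|x|\le\rho^{d-1}$, this proves \eqref{eq:push}.

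Since $\Pi_s$ does not depend on $t$, we have $\Phi_s^*W=\psi_a^\sharp\Pi_s^\sharp W-(D\psi_a)^{-1}\partial_t\psi_a$ with $a=a(s)$. By Lemma~\ref{lem:address}(a), the last term is bounded in $C^1$, and $[\psi_a^\sharp W']\le C\,[W']\circ\psi_a$ for every field $W'$. Together with $[H+w+Y]\le C$, this gives \eqref{eq:pulse} without the factor $\zeta$ in $U$. Finally, $(1-\zeta)\psi_1^\sharp(h^d\bar v)$ vanishes for $|X|<4LR$. Inserting $\zeta$ therefore costs at most $CR^d\rho^{1-d}\le CR$.
\end{proof}

A state of size $r$ may escape in a time of order $r^{1-d}$, so no single pulse frequency works globally. We run pulses at every dyadic scale, each at its own frequency. A pulse sweeps through about $\log R$ other scales, and the schedule below keeps such pulses apart in time.

\begin{proposition}\label{prop:elim}
Let $v$ be generated by $G$. Suppose that $Y+cv$ is a certified $[G\ \,v]$-controller, where $Y$ is a $G$-controller and $c\in\cS^d$. Then there is a certified $G$-controller $Y^{\rm new}$, for the same $\sU$ and $\lambda$. If $c$ vanishes for all $t$ on a ball about $X=0$, then $Y^{\rm new}$ and $Y$ have the same coefficients on a smaller ball.
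\end{proposition}

\begin{proof}
Let $M$ and $\mu$ certify $Y+cv$. We choose $\varepsilon$, then $R$, then an integer $\omega$.

\emph{Step 1: scales.} Let $r_j=2^jr_0$ for $j\ge0$. Scale $0$ is central and the others are annular. A dyadic partition of unity gives $c=\sum_jc_j$, with $c_j$ supported in $r_j\cA(\frac12,2)$. If $c$ vanishes near the origin, take $r_0$ so small that $c_0=0$, and omit scale $0$ from now on. Otherwise take $r_0=1$.

At scale $j$ use the \emph{normalized variables} $\bar X=X/r_j$ and $\bar t=r_j^{d-1}t$, in which a field $W$ becomes $r_j^{-d}W$. This leaves $H$ and $\kappa v'$ unchanged and preserves \eqref{eq:w}. On $\bar X\in\cA(\frac1{32},\infty)$ we have $r_j\rho(\bar X)\asymp\rho(X)$ uniformly in $j$, so the two versions of $[\,\cdot\,]$ are uniformly equivalent there. Since $c\in\cS^d$, the functions $\gamma=r_j^{-d}c_j$ have derivatives in $(\bar t,\bar X)$ that are bounded uniformly in $j$.

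Apply Lemma~\ref{lem:address} to each $\gamma$. For each triple $(\varsigma,h,\psi)$, write $\varsigma v$ as a sum of pulse directions and form one pulse for each summand. This gives $\nu$ pulses per scale, with $\nu$ and a common $L$ independent of $j$. Let $U_{j1},\dots,U_{j\nu}$ be their fields $U$, written in the original variables. By Lemma~\ref{lem:address}(b),
\begin{equation}\label{eq:sumU}
\Big[\varepsilon^{-1}\sum_lU_{jl}-c_jv\Big]\le C\varepsilon ,
\end{equation}
and the field in the brackets is supported in $r_j\cA(\frac12,2)$. Each point lies in at most three of these sets.

\emph{Step 2: schedule.} Put
\[
\mathcal O_j=r_j\cA(\tfrac1{32},16LR),\qquad J=\lceil\log_2(512LR)\rceil,\qquad q=2^{d-1},\qquad\mathcal I=(q^{-1},\ q^{-1}+q^{-J-1}).
\]
The shells $\mathcal O_j$ and $\mathcal O_{j'}$ are disjoint when $|j-j'|>J$. Let $\theta_j=\omega q^jt$, and call scale $j$ \emph{active} at time $t$ if $\theta_j\in\mathcal I$ modulo $1$. If $\theta\in\mathcal I$ and $1\le i\le J$, then $q^i\theta$ modulo $1$ lies in $(0,q^{-1})$, which misses $\mathcal I$. Hence scales that are active at the same time have disjoint shells.

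The length of $\mathcal I$ is at least $(2048LR)^{1-d}$. Let $\eta=\varepsilon^{-1}R^{-d}$. For large $R$, the interval $\mathcal I$ contains $\nu$ consecutive closed intervals of length $\eta$. On the $l$-th one run the $l$-th pulse, with $s\in[0,1]$ an increasing affine function of $\theta$. For other $\theta$ do nothing, and extend with period $1$. In the original variables, this defines diffeomorphisms $\Phi_j(t,\theta,\cdot)$ and fields $\Upsilon_j$, $\cE_j$ and $Z_j=(\partial_\theta\Phi_j)\circ\Phi_j^{-1}$. All of them are smooth and $1$-periodic in $t$ and $\theta$. The fields, and $\Phi_j-\id$, are supported in $\mathcal O_j$.

\emph{Step 3: controller.} Define the locally finite sums
\begin{equation}\label{eq:new}
Y^{\rm new}=Y+\sum_j\big(\Upsilon_j+\omega q^jZ_j\big)\big|_{\theta=\theta_j},\qquad\Phi=\id+\sum_j(\Phi_j-\id)\big|_{\theta=\theta_j}.
\end{equation}
By \eqref{eq:gen}, $Y^{\rm new}$ is a combination of the columns of $G$ and $\e$ with coefficients independent of $p$. If scale $0$ was omitted, these are the coefficients of $Y$ for $|X|<r_0/16$.

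At each time, $\Phi$ equals $\Phi_j$ on the shell of each active scale $j$, maps that shell onto itself, and is the identity elsewhere. It is therefore a diffeomorphism. In the normalized variables $\theta_j=\omega r_0^{1-d}\bar t$, and all derivatives of the $j$-th terms in \eqref{eq:new}, of their coefficients, and of $\Phi_j^{-1}-\id$ are bounded uniformly in $j$ once $\varepsilon,R,\omega$ are fixed. Moreover, for fixed $R$, $\rho\asymp r_j$ on $\mathcal O_j$, and each point lies in at most $J+1$ shells. Hence $Y^{\rm new}$ is a $G$-controller, $\Phi^{\pm1}\in\cS^1$, and $\rho\circ\Phi\asymp\rho$.

On an active shell, $\partial_t\Phi=\partial_t\Phi_j+\omega q^jZ_j\circ\Phi_j$. The terms of size $\omega$ thus cancel in the pullback:
\begin{equation}\label{eq:pull}
W':=\Phi^*(H+w+Y^{\rm new})=H+w+Y+\sum_j\cE_j\big|_{\theta=\theta_j},\qquad[W']\le C_{\varepsilon,R}.
\end{equation}

\emph{Step 4: averaging.} Let $\varphi_l(\theta)$ be the profile $\varphi$ placed on the $l$-th interval, so that $\varphi_l^d$ has mean $\eta$. Let $\alpha(\theta)\ge0$ be smooth and $1$-periodic, equal to $1$ on the $\nu$ intervals, with mean at most $2\nu\eta$. Let $0\le\hat\zeta_j\le1$ be a rescaled cutoff equal to $1$ on $r_j\cA(\frac1{16},8LR)$ and supported in $\mathcal O_j$. By \eqref{eq:ell} and \eqref{eq:pulse}, for a suitable $C$ and all $\hat u\in\sU$,
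\begin{equation}\label{eq:S}
\ell_{\cE_j}M\preceq S_j:=R^d\sum_l\varphi_l^d\,\ell_{U_{jl}}M+CR^{d-1}\alpha\,\hat\zeta_j\,\rho^{d-1}\Id .
\end{equation}
The matrix $S_j(t,\theta,X)$ does not depend on $\hat u$. Let $\bar S_j$ be its mean in $\theta$. Since $R^d\eta=\varepsilon^{-1}$, \eqref{eq:ell} and \eqref{eq:sumU} give
\begin{equation}\label{eq:mean}
\sum_j\bar S_j\preceq\ell_{cv}M+C\Big(\varepsilon+\frac{J+1}{\varepsilon R}\Big)\rho^{d-1}\Id .
\end{equation}
As $J=O(\log R)$, we can fix $\varepsilon$ and then $R$ so that the last term is at most $\frac\mu3\rho^{d-1}\Id$. Now put
\begin{equation}\label{eq:Mprime}
M'=M-\sum_j\frac1{\omega q^j}\int_0^{\theta_j}\big(S_j(t,\theta,X)-\bar S_j(t,X)\big)\,d\theta .
\end{equation}
Each integral is periodic in $\theta_j$ and supported in $\mathcal O_j$. The derivatives of $q^{-j}S_j$ in $(\bar t,\theta,\bar X)$ are bounded uniformly in $j$. Hence $M'\in\cS^0$ and
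\[
\|M'-M\|+\rho\|D(M'-M)\|\le\frac{C_{\varepsilon,R}}\omega,\qquad\Big\|\partial_t(M'-M)+\sum_j(S_j-\bar S_j)\Big\|\le\frac{C_{\varepsilon,R}}\omega\rho^{d-1},
\]
where $S_j$ is evaluated at $\theta_j$. Combining this with \eqref{eq:ell}, \eqref{eq:pull}, \eqref{eq:S}, \eqref{eq:mean} and the certificate of $Y+cv$, we get
\begin{align*}
\partial_tM'+\ell_{W'}M'+2\lambda M'
&\preceq\partial_tM+\ell_{H+w+Y}M+2\lambda M+\sum_j\bar S_j+\frac{C_{\varepsilon,R}}\omega\rho^{d-1}\Id\\
&\preceq\Big(-\mu+\frac\mu3+\frac{C_{\varepsilon,R}}\omega\Big)\rho^{d-1}\Id .
\end{align*}
For large $\omega$, the pair $(M',W')$ therefore satisfies \eqref{eq:cert} with $\mu/3$.

Finally, define $M^{\rm new}\in\cS^0$ by $M'=D\Phi^\top(M^{\rm new}\circ\Phi)D\Phi$, and let $W=H+w+Y^{\rm new}$. Then
\[
\partial_tM'+\ell_{W'}M'=D\Phi^\top\big((\partial_tM^{\rm new}+\ell_WM^{\rm new})\circ\Phi\big)D\Phi ,
\]
because both sides give the derivative of the squared length of the same tangent vector. Since $D\Phi$ is bounded and $\rho\circ\Phi\asymp\rho$, the metric $M^{\rm new}$ certifies $Y^{\rm new}$.
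\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:family}
Let $\sU$ be compact and convex with $0\in\sU$, and let $\lambda>0$. Suppose that either
\begin{enumerate}
\item[(a)] $d\ge3$ is odd and $\cP$ is any compact set of saturating models, or
\item[(b)] $d\ge2$ and $\cP$ is a sufficiently small closed ball about a saturating model $p_0$.
\end{enumerate}
Then there is one controller \eqref{eq:ctrl} under which every $p\in\cP$ has a certificate \eqref{eq:cert}, with uniform bounds. In particular, all these loops are exponentially $\delta$-ISS on $\sU$ with rate $\lambda$, with the same constant in \eqref{eq:diss}.

Suppose in addition that some $K$ and $P\succ0$ satisfy
\begin{equation}\label{eq:lmi}
P(A_1+BK)+(A_1+BK)^\top P+2\lambda P\prec0
\end{equation}
for all $p\in\cP$ in case (a), or for $p_0$ in case (b). Then the controller can be chosen with $k=Kx$ and $k_0=-(\lambda+1)\xi$ near $X=0$, so that the origin is globally exponentially stable for $\hat u=0$. The radius in (b) may depend on $p_0,\sU,\lambda$, and on $K,P$.
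\end{theorem}

\begin{proof}
In case (b), take $\cP=\{p_0\}$ until the last step.

\emph{Step 1: a fully actuated design.} Let $\bar P=\operatorname{diag}(P,1)$ and
\[
W_0=\big(AF+BKx+B\hat u,\ -(\lambda+1)\xi\big),\qquad g=(g_x,g_\xi)=-\varrho\,\vartheta(X^\top\bar PX)\,X .
\]
If \eqref{eq:lmi} is not assumed, take $P=\Id$, $K=0$ and $\vartheta(s)=(1+s)^{(d-1)/2}$. If it is assumed, then by compactness $\ell_{W_0}\bar P+2\lambda\bar P$ is uniformly negative definite on some set $\{X^\top\bar PX\le2s_0\}$. In that case multiply $\vartheta$ by a smooth nondecreasing function that equals $0$ for $s\le s_0$ and $1$ for $s\ge2s_0$.

In both cases $\ell_{W_0}\bar P+2\lambda\bar P\preceq C\rho^{d-1}\Id$ and
\[
\ell_g\bar P=-2\varrho\big(\vartheta\bar P+2\vartheta'\bar PXX^\top\bar P\big)\preceq-2\varrho\vartheta\bar P .
\]
So for large $\varrho$, the metric $\bar P$ satisfies \eqref{eq:cert} for $W_0+g$. By \eqref{eq:ell}, there is $\epsilon_0>0$ such that it also certifies
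\begin{equation}\label{eq:base}
Y=\big(BKx+E(p)g_x,\ -(\lambda+1)\xi+g_\xi\big)
\end{equation}
whenever $\|E(p)-\Id\|\le\epsilon_0$ on $\cP$.

\emph{Step 2: producing $E$.} Call a list \emph{constructible} if it arises from $B$ by appending, finitely many times, a direction generated by the current list. We need a constructible list whose span contains the columns of such an $E$.

In case (b), suppose that the current list spans a space containing $\cV_i$, and let $v\in\cV_{i+1}\setminus\cV_i$. Each of $\pm v$ has the form $v'+\sum_lH(b_l)$ with $v',b_l\in\cV_i$ and, say, $b_1\ne0$. Choosing $\kappa$ with $\kappa(b_1)=1$ shows that $v$ is generated. By saturation, some constructible list spans $\R^n$, and we take $E=\Id$.

In case (a), let $\mathcal D$ be the union of the spans of all constructible lists. Two constructible lists can be merged, so $\mathcal D$ is a vector space. Since $d$ is odd, replacing $b$ by $-b$ reverses a pulse direction, so every pulse direction is generated. Hence $\mathcal D$ contains the columns of $\bG$. Taking $\kappa(x)=x_l^d$ shows that, for $b,v'\in\mathcal D$ and each coordinate $l$,
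\[
b_l^d\,v'=\big(H(b)+b_l^d\,v'\big)-H(b)\in\mathcal D .
\]
Thus $\mathcal D$ is closed under multiplication by any polynomial in the $d$-th powers of the entries of $\bG(p)$.

By Lemma~\ref{lem:generic}, $\bG$ has full row rank on $\cP$. The map $s\mapsto s^d$ is a homeomorphism of $\R$, so $\bG^\top(\bG\bG^\top)^{-1}$ is a continuous function of those $d$-th powers, which range over a compact set. By the Stone--Weierstrass theorem it is uniformly approximated by a matrix $\mathbf Q$ of polynomials in them. The columns of $E=\bG\mathbf Q$ lie in $\mathcal D$, and $\|E-\Id\|\le\epsilon_0$ if the approximation is close enough.

\emph{Step 3: removing the fictitious actuators.} The field \eqref{eq:base} is now a certified $G$-controller for a constructible list $G$. Apply Proposition~\ref{prop:elim} to the appended directions, from last to first. The result is a certified $B$-controller. Under \eqref{eq:lmi}, $g$ vanishes near the origin, and so do the coefficients of all appended directions. Each application of the proposition preserves the remaining coefficients near the origin, which gives the local form of $k$ and $k_0$. The origin is then a solution for $\hat u=0$, and \eqref{eq:diss} gives its global exponential stability.

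In case (b), changing $p_0$ to $p$ changes the closed-loop field by $(A-A_0)F+(B-B_0)(k+\hat u)$. Since $k\in\cS^d$, this change has $[\,\cdot\,]\le C\|p-p_0\|$. By \eqref{eq:ell}, the same metric works on a ball about $p_0$. Theorem~\ref{thm:cert} completes the proof.
\end{proof}

Applying this to the set of consistent models solves Problem~\ref{prob}.

\begin{theorem}\label{thm:data}
Suppose that the data have full rank.
\begin{enumerate}
\item[(a)] Let $d\ge3$ be odd. All models in $\cC$ are saturating if and only if there are $\epsilon>0$ and an SOS polynomial matrix $\Sigma(p)$, of some degree, such that
\begin{equation}\label{eq:sos}
\det\big(\bG(p)\bG(p)^\top\big)-\epsilon-\operatorname{tr}\big(\Sigma(p)\mathcal Q(p)\big)\quad\text{is SOS in }p .
\end{equation}
In that case Problem~\ref{prob} has a solution for every compact convex $\sU\ni0$ and every $\lambda>0$. This holds, in particular, whenever
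\begin{equation}\label{eq:snr}
2\|\Lambda\|<\underline\sigma\,\operatorname{dist}(p^\star,\mathcal Z),
\end{equation}
and the distance is positive for almost every $p^\star$.
\item[(b)] Let $d\ge2$ and let $p^\star$ be saturating. For given $\sU$ and $\lambda$, Problem~\ref{prob} has a solution if $\|\Lambda\|/\underline\sigma$ is sufficiently small.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{eq:sos} holds, then the determinant is at least $\epsilon$ on $\cC$, and Lemma~\ref{lem:generic} applies. For the converse we use the following theorem of Scherer and Hol~\cite{sh}. Suppose that $r-\|p\|_F^2-\operatorname{tr}(\Sigma_0\mathcal Q)$ is SOS for some $r$ and some SOS matrix $\Sigma_0$, where $\|\cdot\|_F$ is the Frobenius norm. Then for every polynomial $f$ that is positive on $\{\mathcal Q\succeq0\}$, there are $\epsilon>0$ and an SOS matrix $\Sigma$ such that $f-\epsilon-\operatorname{tr}(\Sigma\mathcal Q)$ is SOS. To check the hypothesis, take $\Sigma_0=2\underline\sigma^{-2}\Id$. The resulting polynomial is quadratic with a positive definite quadratic part, so it is SOS for large $r$.

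The remaining claims follow from Theorem~\ref{thm:family}, the compactness of $\cC$, the bound \eqref{eq:diam} and Lemma~\ref{lem:generic}.
\end{proof}

\begin{remark}
Without \eqref{eq:lmi}, all solutions with $\hat u=0$ converge to a unique $1$-periodic solution, since an iterate of the period map is a contraction. This solution need not be small. Condition \eqref{eq:lmi} is linear in $P^{-1}$ and $KP^{-1}$ after a congruence. It is feasible on $\cC$ if the linearization of $p^\star$ is controllable, which is also generic, and $\|\Lambda\|/\underline\sigma$ is small enough for the given $\lambda$.
\end{remark}

\begin{remark}
Saturation involves only $H$ and $B$. Apart from the statement about the origin, the proof of Theorem~\ref{thm:family} uses $w$ only through \eqref{eq:w}. The plant may therefore also contain an unknown non-polynomial $C^1$ term in $x$ that obeys \eqref{eq:w} with a known constant, such as a term with a known bound on its value at $0$ and on its derivative. Its contribution to the data is counted in $\Delta$.
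\end{remark}

\begin{remark}
Theorem~\ref{thm:family} does not contain the result of~\cite{zal}. A plant with an unactuated linear equation, such as $\dot x_1=x_2$, is never saturating. When cancellation is possible, it gives a static, time-invariant controller that is valid for unbounded external inputs. As in~\cite{zal}, we assume that the state is measured exactly during operation.
\end{remark}

Algorithm~\ref{alg} summarizes the design for odd degree.

\begin{algorithm}[ht]
\caption{Data-driven design of a periodic $\delta$-ISS controller}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Odd degree $d\ge3$, noise bound $\Lambda$, compact convex set $\sU\ni0$, rate $\lambda$
\STATE Collect full-rank data, form $\mathcal Q$, and verify \eqref{eq:sos}
\STATE If the origin is to be the steady state, solve \eqref{eq:lmi} on $\cC$
\STATE With $\cP=\cC$, choose $\varrho$ and $\mathbf Q$, and form \eqref{eq:base}
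\FOR{each fictitious actuator, from last to first}
\STATE Choose $\varepsilon$, $R$, $\omega$ in this order, and update the controller and the metrics as in \eqref{eq:new} and \eqref{eq:Mprime}
\ENDFOR
\ENSURE One controller \eqref{eq:ctrl}, and a $\delta$-ISS Lyapunov function for each model in $\cC$
\end{algorithmic}
\end{algorithm}

\section{Case Studies}\label{sec:cases}
The following examples are verified analytically. We report no simulations.

\textbf{A spacecraft with a failed actuator.} Removing the first torque from the case study of~\cite{zal} leaves
\[
\dot x_1=-\tfrac12x_2x_3,\qquad\dot x_2=\tfrac12x_1x_3+\tfrac1{200}u_2,\qquad\dot x_3=\tfrac1{300}u_3 .
\]
The first nonlinearity cannot be cancelled, so the program of~\cite{zal} is infeasible. With $d=2$, however, $H(0,1,\pm1)=(\mp\frac12,0,0)$, and the model is saturating. For any $\sU$ and $\lambda$ as above, Theorem~\ref{thm:family}(b) gives a controller that achieves \eqref{eq:diss} globally and tolerates small errors in all entries of $A$ and $B$.

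\textbf{A reaction--diffusion model with one actuator.} Consider
\[
\partial_tz=c_1\partial_s^2z+c_2z+c_3z^3+c_4u(t)\sin s,\qquad s\in(0,\pi),
\]
with Dirichlet conditions, projected onto $\sin s,\sin3s,\dots,\sin(2n-1)s$. We have
\[
4\sin^2s\,\sin ks=2\sin ks-\sin(k+2)s-\sin(k-2)s .
\]
By polarization and induction on $k$, the model is saturating for every $n$ whenever $c_3c_4\ne0$. So for each $n$, one controller with a single state serves any compact set of parameters on which $c_3c_4\ne0$. This set may contain both signs of $c_3$ and of $c_4$, and the linearization at the origin may have unstable uncontrollable modes.

Unstructured errors need not be small either. For $n=2$ and $c_3=c_4=1$,
\[
H=\big(\tfrac34x_1^3-\tfrac34x_1^2x_2+\tfrac32x_1x_2^2,\ \ -\tfrac14x_1^3+\tfrac32x_1^2x_2+\tfrac34x_2^3\big),\qquad B=(1,0)^\top .
\]
Suppose that the data determine each of the eight coefficients of $H$ and both entries of $B$ to within $0.1$. Then $r=B_2/B_1$ satisfies $|r|\le\frac19$, and
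\[
B_1^{-4}\det[B\ \ H(B)]=H_2(1,r)-rH_1(1,r)\le-0.15+0.95\sum_{i\ge1}9^{-i}<0 .
\]
Theorem~\ref{thm:data}(a) thus applies, however large the bounded uncertainty in the lower-order coefficients is.

\textbf{Limits of the results.} The last three examples explain our restrictions.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] If $d$ is even and $m<n$, there is a nonempty open set of models in which some initial states escape in finite time under every input.
\item[(b)] For $(n,m,d)=(2,1,3)$, there is a nonempty open set of saturating models that cannot be made $\delta$-ISS with $\sU=\R$. This holds for all static time-varying controllers, and for all dynamic ones whose state does not escape in finite time when $x$ is held constant.
\item[(c)] The saturating model $\dot x_1=x_2^3$, $\dot x_2=u$ has no time-invariant $C^1$ controller of any finite order that achieves \eqref{eq:diss}.
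\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\dot x_1=|x|^d$ and a matrix $B$ of rank $m$ with zero first row. For every nearby model there is a unit vector $\mathbf n$ near the first coordinate vector with $\mathbf n^\top B=0$ and $\mathbf n^\top AF(x)\ge\frac12|x|^d$ for $|x|\ge1$. Then $z=\mathbf n^\top x$ satisfies $\dot z\ge\frac12z^d$ for $z\ge1$.

(b) Take a model near $\dot x_1=x_1+x_2^2+x_2^3$, $\dot x_2=u$. After a linear change of coordinates close to the identity, $B=(0,1)^\top$ and $\dot x_1=f(x)$. By the implicit function theorem, $f=\partial_{x_2}f=0$ at some point $\bar x$ near $0$. On a square about $\bar x$ we have $\partial_{x_1}f\ge\frac12$ and $\partial_{x_2}^2f>0$. Hence $f(x)\ge\frac12(x_1-\bar x_1)$ there whenever $x_1\ge\bar x_1$. A suitable external input offsets the controller output and holds the plant at $\bar x$. Under the same input, every solution that starts in the square with $x_1>\bar x_1$ leaves it. This contradicts incremental stability.

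(c) Let $\hat u=0$. By \eqref{eq:diss}, the time-$t$ map is a contraction for large $t$. Its unique fixed point is an exponentially stable equilibrium, so the Jacobian there is Hurwitz. But $x_2=0$ at every equilibrium, so the first row of the Jacobian vanishes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For polynomial plants of odd degree $d\ge3$ with a constant input matrix, global exponential $\delta$-ISS on any prescribed compact convex input set can generically be learned from noisy data, even with a single actuator. It is enough that the data have full rank and exclude an explicit algebraic set of models, which an SOS program verifies. One smooth periodic controller with one state then serves all consistent models. In even degree we obtained this conclusion only for saturating plants and small noise, and a generic statement is false when $m<n$. It remains open whether arbitrary compact families of saturating models can be handled in even degree, whether time-invariant controllers suffice for generic plants of odd degree, and how large the gains and frequencies must be.

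\end{document}
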